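# Limit Cycles of Nearly Maximal Length in Hermitian Multistate Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The complex-valued multistate associative memory of Jankowski, Lozowski, and Zurada is examined for Hermitian weights with zero diagonal, asynchronous dynamics, and the original complex-signum activation. Its energy never increases, but inputs lying on a sector boundary are known to permit oscillation. For every fixed resolution factor $K\ge3$, networks of $N$ neurons are constructed which, from a suitable initial state and in every update order, never reach a fixed point and repeat no state within $K^{N-O(\sqrt N\log N)}$ state changes. The exponent is asymptotically optimal, and each weight is a sum of polynomially many $K$th roots of unity. It is also shown that, for weights written in binary, deciding whether a network of this type converges from all initial states is PSPACE-complete.

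## I. INTRODUCTION

Attractor neural networks owe their stability to an energy function. In a Hopfield network [1] with real symmetric weights and zero diagonal, an asynchronous state change either lowers the energy or resolves a tie. If ties always go to $+1$, no sequence of them can return to its starting point, and the network comes to rest. With integer weights of polynomial size, it does so after polynomially many changes [2].

Jankowski, Lozowski, and Zurada [3] carried this argument over to neurons whose states are the $K$th roots of unity. Their stability theorem asserts that every state change lowers the energy if the weights are Hermitian with nonnegative diagonal. Zhou and Zurada [4] found that convergence can fail when the diagonal is zero. Ties are resolved counterclockwise, and counterclockwise moves on a circle can close up. Convergence is restored by a positive diagonal or, as de Castro and Valle [5] showed, by leaving a tied neuron unchanged. To the author's knowledge, neither the possible length of the oscillations nor the difficulty of recognizing them has been determined.

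Complicated behavior of Hopfield-like networks has been obtained by other means. Symmetric binary networks can perform polynomial-space computations before converging, provided that exponentially large weights are allowed [6], [7]. Prediction for undirected majority networks is PSPACE-complete when blocks of neurons are updated simultaneously [8]. With asymmetric connections and synchronous updates, convergence is PSPACE-complete to decide [9], and long limit cycles can be stored [10]. For structured complex-valued networks with synchronous updates and split activation, periods of two, four, and eight have been established [11]. None of these results concerns endless asynchronous motion under a nonincreasing energy.

This paper shows that the convergence claim of [3] cannot be rescued by allowing short cycles, since the shortest reachable cycle can have length $K^{N-o(N)}$. It also shows that, unless NP = PSPACE, no efficiently verifiable condition singles out exactly the stable zero-diagonal networks. Both results come from a way of computing with ties alone. The idea of computing along a flat valley of an energy function is due to Bennett [12], and the token passing used below is borrowed from Petri nets [13].

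Throughout, $K\ge3$ is fixed and constants may depend on it. Let $z=e^{2\pi \mathrm i/K}$ and $\rho=|z-1|$. Each neuron has a state $s_j=z^t$, whose exponent $t$ modulo $K$ is called its *level*, and an input $h_j=\sum_k w_{jk}s_k$. The update rule of [3] replaces $s_j$ by

$$\mathrm{CSIGN}(h_jz^{1/2})=z^t\quad\text{for}\quad \frac{(2t-1)\pi}{K}\le\arg h_j<\frac{(2t+1)\pi}{K}.\tag{1}$$

If $h_j=0$, where (1) is undefined, the neuron keeps its state.

## II. COMPUTATION AT CONSTANT ENERGY

Let $W=[w_{jk}]$ be Hermitian with zero diagonal, and let $E(s)=-\frac12s^*Ws$. A *change* replaces one state $s_j$ by a different state $s_j+\delta$, so $|\delta|\ge\rho$. Its *cost* in a function is the resulting increase of that function. The cost in $E$ is $-\mathrm{Re}(\bar\delta h_j)$. The change $s_j\to zs_j$ is a *step*, and $s_j\to\bar zs_j$ is a *back step*.

A *trajectory* is a sequence of changes made by rule (1), with the neurons chosen in any order. A *cycle* is a nonempty trajectory that returns to its first state. Its length is its number of changes.

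*Lemma 1:* (a) A change made by (1) has nonpositive cost in $E$. If the cost is zero, the change is a step. (b) Suppose that no change of neuron $j$ has negative cost and some change of it has positive cost. Then (1) makes a step if the step has zero cost, and otherwise leaves $s_j$ unchanged.

*Proof:* In both cases $h_j\ne0$, and (1) selects a state $s$ maximizing $\mathrm{Re}(\bar sh_j)$. Either the maximizer is unique, or there are two maximizers $s$ and $zs$, of which (1) selects $zs$. ∎

Write $\langle a,b\rangle=\mathrm{Re}(a\bar b)$. Let $U$ be any sum of terms $\langle A,B\rangle$, where $A$ and $B$ are complex affine functions of the neuron states. It can be turned into an energy as follows. Introduce at least two *reference neurons* $r_0,r_1,\dots$, multiply the constant term of each $A$ and $B$ by $r_0$, and add

$$\Lambda_0\sum_{k\ge1}|r_k-r_0|^2,\qquad \Lambda_0\rho^2>2\max|U|,\tag{2}$$

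with $\Lambda_0$ an integer. The result is a Hermitian form $s^*Vs$. It differs by a constant from the energy of $W=-2(V-\mathrm{diag}\,V)$, which is called the *network of $U$*. While all reference neurons equal 1, each of their changes has positive cost, and every other change costs the same in $E$ as in $U$. Once set to 1, they can therefore be ignored.

A *ring* is a list $(a_1,\dots,a_\nu)$, $\nu\ge2$, of affine functions of disjoint sets of neurons, in which every neuron has a power of $z$ as its coefficient. Its *links* and its energy are

$$\ell_k=a_{k-1}-a_k\quad(a_0=za_\nu),\qquad \sum_{k=1}^{\nu}|\ell_k|^2.\tag{3}$$

It is the *turn* of $a_k$ if $a_k$ is a power of $z$ and all links except $\ell_k$ vanish. In that case $\ell_k=(z-1)a_k$.

*Lemma 2:* Suppose that it is the turn of $a_k$. A change of a neuron of the ring has zero cost in (3) exactly when it multiplies $a_k$ by $z$, which passes the turn on, or multiplies the cyclic predecessor of $a_k$ by $\bar z$, which passes it back. Every other such change costs at least a constant $\gamma=\gamma(K)>0$.

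*Proof:* The energy is $\rho^2$. A change alters two links by amounts of modulus $|\delta|\ge\rho$, and at least one of these links was zero. Thus the energy cannot fall, and it remains $\rho^2$ exactly when $\ell_k$ becomes zero. The costs belong to a finite set depending only on $K$. ∎

The ring $(s_1,s_2)$ has $w_{12}$ proportional to $1+z$ and runs through a cycle of length $2K$. It is the simplest instance of the failure noted in [4]. Overlapping rings can execute a program.

A *machine* is a directed graph whose vertices are *gates* and whose edges are *wires*. Loops and parallel wires are allowed, and each wire carries values from a finite set. A gate is specified by a table with distinct rows, called *branches*. A branch lists an input value for each incoming wire and an output value for each outgoing wire. The gate is *deterministic* if no two branches have the same inputs, and *injective* if no two have the same outputs. A *run* selects one branch of every gate in every *epoch* $e=0,1,\dots$, so that on each wire the output of epoch $e$ is the input of epoch $e+1$.

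Each branch is represented by a neuron that rests at 1 and makes $K$ steps in each epoch in which the branch is selected. In a gate that is both deterministic and injective, a branch may instead be represented by a *gear*. This consists of $K+1$ neurons $f_0,\dots,f_K$, initially $f_k=z^k$, which take the steps of the branch in cyclic order. In both representations the steps of a branch start from levels $0,1,2,\dots$ in succession. The sum $\sigma_\beta$ of the states in a branch $\beta$ thus equals $z^m$ after $m$ steps. For a set $A$ of branches of one gate, put

$$a_A=1+\sum_{\beta\in A}(\sigma_\beta-1).\tag{4}$$

The steps are arranged in a *schedule*. Subdivide every wire by $2K-1$ copy gates, each having one branch per value. In epoch $e$ these repeat the output of epoch $e$. Give every original gate $G$ an offset $\theta_G\in(0,\frac12)$, and give the $d$th copy gate of each wire an offset in $(\frac d2,\frac{d+1}2)$. Choose all offsets distinct modulo 1. At time $\theta_G+m$, for $m=0,1,\dots$, gate $G$ makes a step from level $m$ in its branch selected for epoch $\lfloor m/K\rfloor$. These times only describe an order of events; the network has no external clock.

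On every wire $G\to H$ of the subdivided graph, each step of $G$ is *answered* less than one time unit later by a step of $H$. The answer starts from the same level and belongs to a branch that agrees on the value of the wire. When $H$ is an original gate, the answer lies in the next epoch. Its steps of epoch 0 answer nothing, but they form a full revolution before $G$ starts.

Let $\Phi$ be the total energy of the following rings:

- the *clock ring*, which lists $z^{\lfloor\theta_G\rfloor}a_G$ for all gates $G$, in increasing order of the fractional part of $\theta_G$;
- for each wire $G\to H$ of the subdivided graph and each value, the *wire ring* $(a_A,a_B)$, where $A$ contains the branches of $G$ that output this value and $B$ contains the branches of $H$ that take it as input;
- for each gear, the ring $(f_0,\bar zf_1,\dots,\bar z^Kf_K)$.

A *scheduled state* is the state produced by a run at a time $\tau\ge K$ between two steps. In it, $a_A$ equals $z$ raised to the number of steps made in $A$. The members of each ring step in cyclic order, so in every ring it is the turn of some member, and each scheduled step passes the turn on.

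*Lemma 3:* In a scheduled state, every change costs zero or at least $\gamma$ in $\Phi$, and each neuron has at most one change of zero cost. The next scheduled step has zero cost. Any other change of zero cost is one of the following:

1. the reversal of the last scheduled step;
2. a back step in a gate that is not injective;
3. a step from level 0 of an unselected branch with the same inputs as the selected branch of its gate, immediately before or after a step of the latter.

The proof is given in Appendix A.

## III. CYCLE LENGTH ESTIMATION

A machine spends many neurons on each bit that it stores. To approach $K^N$ states, almost every neuron must hold a full $K$-valued digit. A small machine will therefore be attached to a large array of such neurons, which it reads and rewrites through row and column sums.

Let $n$ be a multiple of $K$, and let $x_{ij}$ be an $n\times n$ array of *data neurons*, with row sums $R_i$ and column sums $C_j$. Initially every row is *balanced*, meaning that it contains each level $n/K$ times. Two kinds of gates connect the machine to the array.

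A *stepper* copies one bit, and its branch for the value 1 is a gear. In an epoch with input 1, all but one of the gear's neurons step, and $f_0$ is omitted only at every $(K+1)$st such epoch. By counting these epochs, the machine can make $f_0$ step exactly once on command. The *value* of the stepper is $y=z^cf_0$, where the constant $c$ sets any desired initial level.

A *sensor* has the three branches off $\to$ idle, on $\to$ yes, and on $\to$ no. It is injective but not deterministic. There is one sensor for each column $j$ and level $t$. Its yes and no neurons are $u_{jt}$ and $v_{jt}$.

Row $i$ has two *registers* $P_i$ and $P_i'$. Each is a sum of $K$ stepper values with initial levels $0,\dots,K-1$. Column $j$ has two registers $Q_j$ and $Q_j'$, each of the form

$$\sum_{t=0}^{K-1}\ \sum_{0\le b\le\log_2(n+2)}2^bz^t\,\frac{y_{tb}-1}{z-1}.\tag{5}$$

Every register has its own steppers. With $y_{tb}\in\{1,z\}$, expression (5) represents any sum $\sum_tm_tz^t$ with integers $0\le m_t\le n+2$. Taking $m_t$ to be one more than the number of entries of level $t$ in the column gives $C_j$. Each value $C_j+z^t(z-1)$ can then be represented as well. Initially every register equals its row or column sum.

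The array is coupled to the machine by

$$\begin{aligned}\Psi={}&\Lambda\sum_i\langle R_i-P_i,\,R_i-P_i'\rangle+\sum_j\langle C_j-Q_j,\,C_j-Q_j'\rangle\\&+\sum_{j,t}\Big[\langle z^t(u_{jt}-1),\,Q_j-C_j\rangle+\langle z^t(v_{jt}-1),\,C_j-Q_j'\rangle\Big].\end{aligned}\tag{6}$$

One register of a pair can move at no cost while the other equals the sum. The first register can thus go ahead and invite a data neuron to follow, and the second can close the gap afterwards. The sensor terms make a false answer cost energy. For large $\Lambda$ and $M$, the network of $M\Phi+\Psi$ can be programmed to count through all arrays with balanced rows.

*Theorem 1:* For every $K\ge3$ there is a constant $c$ such that, for all sufficiently large $N$, there exist an $N\times N$ Hermitian matrix $W$ with zero diagonal and a state $s^0$ with the following properties under rule (1).

1. Every entry of $W$ is a sum of at most $N^c$ powers of $z$.
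2. All states reachable from $s^0$ have the same energy, and none is a fixed point.
3. Every cycle through a state reachable from $s^0$ has length at least $K^{N-c\sqrt N\log N}$.

The proof is given in Appendix B. Since a trajectory of $K^N$ changes must repeat a state, only the term $c\sqrt N\log N$ can be improved.

The same weights behave quite differently with a positive diagonal. For $W+I$, a change made by (1) costs $-\mathrm{Re}(\bar\delta h_j)-|\delta|^2/2\le-\rho^2/2$, so every trajectory has polynomial length. The long cycles are nevertheless compatible with Hebbian learning, and they can persist without exact ties.

*Corollary 1:* The matrix of Theorem 1 can be chosen with two further properties.

(a) It is a positive multiple of the Hebb matrix $\sum_\mu\xi^\mu\xi^{\mu*}$ with its diagonal deleted, for a suitable list of polynomially many $K$-valued patterns, repetitions being allowed.

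(b) For every sufficiently small $\varepsilon>0$, depending on $W$, all matrices close enough to $e^{\mathrm i\varepsilon}W$ have the same trajectories from $s^0$ as $W$, and no input along them lies on a sector boundary.

Part (b) covers $e^{\mathrm i\varepsilon}(W+\eta I)$ for small $\eta>0$. This is a Hermitian network with positive diagonal whose phase shift $z^{1/2}$ in (1) is in error by the angle $\varepsilon$.

## IV. NETWORK STABILITY TESTING

Call a network *stable* if it has no cycle, so that every trajectory from every state is finite. Hermitian symmetry does not guarantee stability at zero diagonal, and one may ask for a further condition that characterizes it.

Lemma 3 does not settle this question, because it describes scheduled states only. A network could also oscillate in states that represent no computation. Such cycles can be excluded by adding small terms that vanish on the schedule. If these terms have widely separated scales, a change of zero cost must preserve each of them separately, and this forces every cycle onto the schedule.

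*Theorem 2:* Fix $K\ge3$. Given a Hermitian matrix with zero diagonal and entries in $\mathbb Z[z]$, with coefficients written in binary, it is PSPACE-complete to decide whether the network is stable under rule (1). The problem remains PSPACE-hard under the promise that the network either is stable or has a state from which no fixed point is reachable.

The proof is given in Appendix C. By the second assertion, it is also PSPACE-hard to decide whether the random update order of [3] converges almost surely from every state. Unless NP = PSPACE, any sufficient condition for stability that has polynomial-size certificates checkable in polynomial time must miss some stable networks.

## V. CONCLUSIONS

For real symmetric two-state networks, a nonincreasing energy and a fixed choice at ties ensure convergence. For the complex-signum network with $K\ge3$ and zero diagonal, they permit cycles of length $K^{N-o(N)}$ that no update order can shorten, and stability is PSPACE-complete to decide. The remedies of [4] and [5] therefore remove far more than small oscillations about a stored pattern.

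These are worst-case results for designed weights, and they make no claim about memories built from random patterns. It remains open whether the term $\sqrt N\log N$ can be reduced, and whether Theorem 2 holds for weights of polynomial magnitude.

## APPENDIX A
## PROOF OF THE CLASSIFICATION OF TIES (SEE LEMMA 3)

By Lemma 2, each ring contributes zero or at least $\gamma$ to the cost. A change therefore has zero cost exactly when it has zero cost in every ring containing its neuron. This holds for the next scheduled step.

Consider a change $\delta$ of zero cost in a gate $H$. The clock ring leaves two possibilities. Either $H$ makes the next step, from some level $t$, and $\delta=z^t(z-1)$; or $H$ made the last step, from some level $t$, and $\delta=-z^t(z-1)$. Consecutive steps belong to different gates, so the neuron determines $\delta$. Let $\beta$ be the branch of the step in question, and let $\beta'$ be the branch containing the changed neuron.

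Suppose that $\beta'=\beta$. If $\beta$ is a single neuron, the change is the next step or the reversal of the last one. If $\beta$ is a gear, its own ring permits only its next step and the reversal of its last step. These two displacements have ratio $-z\ne1$. Only one of them equals $\delta$, and the same conclusion follows.

Suppose that $\beta'$ and $\beta$ differ on an incoming wire $G\to H$. Take the wire ring $(a_A,a_B)$ with $\beta'\in B$. The latest step of $G$ is the one answered by the step of $\beta$, so its branch is not in $A$. Both $A$ and $B$ have therefore made only full revolutions. Hence $a_A=a_B=1$, it is the turn of $a_A$, and Lemma 2 forces

$$\delta=\bar z-1.\tag{7}$$

Suppose that $\beta'$ and $\beta$ differ on an outgoing wire. Take the wire ring with $\beta'\in A$. All steps in $A$ belong to earlier epochs of $H$ and have been answered. Again $a_A=a_B=1$, and now Lemma 2 forces

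$$\delta=z-1.\tag{8}$$

Since $K\ge3$, (7) and (8) are incompatible. A branch $\beta'\ne\beta$ thus differs from $\beta$ only in its inputs or only in its outputs. In either case the gate contains no gear, so $\beta'$ is a single neuron at level 0. The first case gives item 2 by (7), and the second gives item 3 by (8). ∎

Only the selections up to the next step were used. The lemma therefore also applies to runs whose sensor answers are decided as the trajectory proceeds.

## APPENDIX B
## PROOF OF THE CYCLE LENGTH BOUND (SEE THEOREM 1)

*The basic operation.* The machine acts on the array through an operation PUSH$(i,J,t)$, where $J$ is a set of columns. It is called only when

- every register equals its row or column sum;
- some $x_{ij}$ with $j\in J$ has level $t$;
- row $i$ has at least $n/K$ entries of level $t$.

With $q=z^t(z-1)$, its stages are as follows.

1. For each $j\in J$, move $Q_j$ to $C_j+q$.
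2. Step one stepper of level $t$ in $P_i$.
3. Step one stepper of level $t$ in $P_i'$.
4. Query the sensor $(j,t)$ for each $j\in J$.
5. For the column answering yes, move $Q_j'$ to $Q_j$. For the other $j\in J$, return $Q_j$ to $Q_j'$.

It is proved below that exactly one neuron $x_{ij^*}$, with $j^*\in J$ and of level $t$, steps between the steps of stages 2 and 3, and that only column $j^*$ answers yes. The update order may decide which eligible column is $j^*$.

Each call restores the equality of registers and sums. It also preserves the following property: if row $i$ has $n_t$ entries of level $t$, then each of its registers has $1+n_t-n/K$ steppers of level $t$. The steppers required in stages 2 and 3 therefore exist.

*The program.* To read a balanced row $i$, do the following $n/K$ times for each level $t$. Let $J$ be the set of columns not yet identified, and call PUSH$(i,J,t)$. This identifies an entry $j^*$ of level $t$. Then restore the entry by calling PUSH$(i,\{j^*\},t+k)$ for $k=1,\dots,K-1$.

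To exchange two known entries of levels $t\ne t'$, push the first from $t$ up to $t'$, and then the second from $t'$ up to $t$. In both procedures, the level being left occurs at least $n/K$ times in the row at every call. Exchanges turn a known balanced row into any other.

There are $B=n!/((n/K)!)^K$ balanced rows. Order them lexicographically and regard the array as an $n$-digit number in base $B$. The program repeatedly adds one modulo $B^n$, reading and rewriting one row at a time.

The program must remember two rows, a set of columns, a few indices, the level counts of all columns, and a bounded amount of information per stepper. There are $O(n\log n)$ steppers and sensors. A Turing machine depending only on $K$ can thus execute it on $O(n\log n)$ tape cells.

Represent each cell by a deterministic gate of bounded size, wired to itself, to its neighbors, and to and from at most one stepper or sensor. A command is issued by moving the head to the appropriate cell, signaling, and awaiting the reply. In epoch 0 the cells take the initial configuration as input and no command is executed. Original gates make all their steps of epoch $e$ between times $eK$ and $(e+1)K$, so commands never overlap. The machine has $O(n\log n)$ neurons.

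*The weights.* Choose the integer $\Lambda$ so that $\Lambda\rho^2$ exceeds twice the maximum modulus of the sum of the column and sensor terms in (6). Then choose the integer $M$ with $M\gamma>2\max|\Psi|$. These numbers and $\Lambda_0$ can be taken polynomial in $n$.

Let $W$ be $K^2$ times the matrix of the network of $M\Phi+\Psi$. Since $K/(z-1)\in\mathbb Z[z]$ and $-1=z+\dots+z^{K-1}$, assertion 1 holds. Let $s^0$ consist of the initial array, the scheduled state at time $K$, and reference neurons equal to 1.

*Correctness in every update order.* Call a sequence of changes from $s^0$ *regular* if

- the machine follows its schedule;
- in each call exactly one eligible data neuron steps between stages 2 and 3, and no other data neuron changes;
- the sensors answer truthfully.

The last call may be unfinished. After a regular sequence, every term of (6) has a zero factor, so $\Psi=0$. The value of $\Phi$ is also constant. All possible changes in such a state are now examined.

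First consider a data neuron. If both registers of its row equal the row sum, the row term rises by at least $\Lambda\rho^2$, and the total cost is positive. Otherwise the neuron is some $x_{ij}$ in the active row, the call is between stages 2 and 3, and all sensor terms vanish identically in the data. Put

$$\varphi_\pm(\delta)=|\delta|^2\pm\langle q,\delta\rangle.\tag{9}$$

Since $|\delta|\ge|q|$, both functions are nonnegative. Moreover, $\varphi_-$ vanishes only for $\delta=q$, and $\varphi_+$ only for $\delta=-q$.

Before the data step, the row term costs $\Lambda\varphi_-(\delta)$. The column term costs $\varphi_-(\delta)$ if $j\in J$, and $|\delta|^2$ otherwise. The total is zero exactly when $j\in J$ and $\delta=q$. This change is a step exactly when $x_{ij}$ has level $t$.

After $x_{ij^*}$ has stepped, the row term costs $\Lambda\varphi_+(\delta)$. The column term costs $\varphi_+(\delta)$ if $j=j^*$, and $\varphi_-(\delta)$ or $|\delta|^2$ otherwise. The only change of zero cost is the back step of $x_{ij^*}$.

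Next consider a machine neuron. A change of positive cost in $\Phi$ has positive total cost, by the choice of $M$. Lemma 3 lists the remaining changes.

- The next scheduled step extends the regular sequence and has zero cost, unless it is the step of stage 3 and no data neuron has yet moved. In that case it makes $R_i-P_i=R_i-P_i'=-q$ and costs $\Lambda\rho^2$.
- The reversal of the last scheduled step is a back step. It has zero cost if its neuron does not occur in $\Psi$, or if no data step has intervened. Otherwise it reverses stage 2 after the data step, makes $R_i-P_i=R_i-P_i'=q$, and costs $\Lambda\rho^2$.
- Item 2 of Lemma 3 concerns only tape cells, whose neurons do not occur in $\Psi$. These changes are back steps of zero cost.
- Item 3 is the first step of the false answer of a queried sensor. By (6), it costs $\langle q,q\rangle=\rho^2$.

No change has negative cost. Each neuron has at most one change of zero cost among its $K-1\ge2$ changes, so Lemma 1(b) applies to every neuron. The changes made by (1) are therefore exactly those that extend the regular sequence. One of them is always available, because the machine waits only while an eligible data neuron can step. By induction, every trajectory from $s^0$ is regular, and assertion 2 follows.

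*Counting.* A cycle through a reachable state can be repeated forever, which gives an infinite trajectory from $s^0$. Any two data steps are separated by a machine step. This trajectory therefore executes the program indefinitely and displays each of the $B^n$ arrays infinitely often. All of them must occur on the cycle.

The number $B$ is the largest of at most $(n+1)^K$ multinomial coefficients with sum $K^n$. Hence the length of the cycle is at least

$$B^n\ge K^{n^2}(n+1)^{-Kn}.\tag{10}$$

Given $N$, take the largest multiple $n$ of $K$ for which the $n^2+O(n\log n)$ neurons fit, and use all spare neurons as reference neurons. Then $n^2=N-O(\sqrt N\log N)$, and (10) gives assertion 3. ∎

*Proof of Corollary 1:* (a) Choose distinct vectors $c_1,\dots,c_N\in\mathbb Z_K^m$, where $N\le K^m<KN$. Fix $j\ne k$ and a power $\omega$ of $z$. For each $y\in\mathbb Z_K^m$, form the pattern with $\xi_l=z^{c_l\cdot y}$ for $l\ne j$ and $\xi_j=\omega\xi_k$. By orthogonality of characters, the Hebb matrix of these patterns has $K^m\omega$ in position $(j,k)$, its conjugate in position $(k,j)$, and no other nonzero entry off the diagonal. Use one such family for each root of unity in each $w_{jk}$ with $j<k$.

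(b) In a reachable state every neuron has a change of positive cost, so its input is nonzero. Each sector in (1) contains its clockwise boundary but not its counterclockwise boundary. A small counterclockwise rotation thus moves each of these finitely many inputs into the interior of its own sector. A sufficiently small further perturbation keeps it there. ∎

## APPENDIX C
## PROOF OF PSPACE-COMPLETENESS (SEE THEOREM 2)

A nonzero element of $\mathbb Z[z]$ has algebraic norm of modulus at least one. If all its conjugates have modulus at most $D\ge1$, its own modulus is therefore at least $D^{-K}$. It follows that the comparisons in (1) can be made exactly in polynomial time. A cycle can be guessed one change at a time in polynomial space, so the problem is in PSPACE by Savitch's theorem [14].

*The machine.* The following result of Cai and Furst [15], based on Barrington's construction [16], is used. For every language $L$ in PSPACE there are a polynomial $m=m(|x|)$ and permutations $\pi(x,c)$ of $\{1,\dots,5\}$, computable in polynomial time for $0\le c<2^m$, such that

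$$\pi(x,2^m-1)\cdots\pi(x,0)\tag{11}$$

is a 5-cycle if $x\in L$ and the identity otherwise.

Consider the bijection

$$(c,\sigma)\mapsto(c+1\bmod 2^m,\ \pi(x,c)\sigma).\tag{12}$$

Encode $\sigma$ in three bits, and let the permutations fix the unused codes. Both (12) and its inverse are computable in polynomial time. Hence a circuit of reversible gates of bounded size computes (12), with work bits that start and end at 0, and it can be constructed in polynomial time [17], [18].

A *test* is a gate with the single branch $0\to0$. At the start of the circuit, test every work bit. Then reversibly compute into a work bit the predicate "$c=0$ and $\sigma\ne1$," and test that bit. Arrange the circuit in layers, padding with identity gates, and connect its outputs to its inputs. All gates of the resulting machine are deterministic and injective, and no gears are used.

This machine has an infinite run exactly when $x\notin L$. If $x\notin L$, the orbit of $(0,1)$ passes every test. Let each layer begin with the branches that it uses when the circuit processes $(0,1)$; the run then continues forever. Conversely, in an infinite run, follow the values entering the first layer in epoch 0. They describe an orbit of (12) in which $\sigma=1$ whenever $c=0$. Thus (11) fixes 1, and $x\notin L$.

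*The network.* In the subdivided machine, consider the following products:

- **P1:** $\ell\,\overline{\ell'}$, for distinct links $\ell,\ell'$ of the clock ring;
- **P2:** $(u-1)\overline{(v-1)}$, for distinct branch neurons $u,v$ of one gate;
- **P3:** $(u-1)\overline{(v-1)}$, for a branch neuron $v$ of $G$ and a branch neuron $u$ of $H$ that disagree on a wire $G\to H$.

All of them vanish in scheduled states. This is immediate for P1 and P2. For P3, if $u\ne1$, then $H$ is partway through answering an epoch of $G$. Gate $G$ has begun that epoch and not the next, so $v=1$.

List the functions $2\mathrm{Re}\,p$ and $2\mathrm{Re}(zp)$, for all these products $p$, as $T_1,\dots,T_\lambda$, and put $T_{\lambda+1}=\Phi$. The cost of a change in any $T_k$ lies in $\mathbb Z[z]$, and its conjugates are bounded by an integer $D$ of polynomial size. Let

$$U=\sum_{k=1}^{\lambda+1}(3D^{K+1})^k\,T_k.\tag{13}$$

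By the norm bound, the sign of a cost in $U$ is the sign of the nonzero cost of highest index. Since $z$ is not real, a change of zero cost in $U$ preserves every product $p$. Take the network of $U$ with exactly two reference neurons. Its matrix has entries in $\mathbb Z[z]$ and is computable in polynomial time.

*An infinite run prevents convergence.* Start in a scheduled state at least one step after time $K$. By Lemma 3, only the next step and the reversal of the last step have zero cost in $\Phi$. Both lead to scheduled states and thus have zero cost in $U$. Every other change has positive cost. By Lemma 1(b), the network follows the schedule forever, and no fixed point is reachable.

*A cycle yields an infinite run.* Let an arbitrary cycle be repeated forever. By Lemma 1(a), all its changes are steps of zero cost. By (2), the unique best state of each reference neuron is the state of the other, so neither changes on the cycle. Rule (1) commutes with multiplication of all states by $z$, so it may be assumed that $r_0=1$. Every step then preserves all the products.

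By P2, a neuron can step only when all other neurons of its gate equal 1. Write the clock ring as $(a_1,\dots,a_\nu)$, where $\nu\ge3$, and extend the indices by $a_{k+\nu}=\bar za_k$. At a step of gate $k$, the value $a=a_k$ is thus a power of $z$ and becomes $za$.

By P1, all clock links other than $\ell_k$ and $\ell_{k+1}$ vanish at this step. With $b=a_{k+1}$, this gives $a_{k-1}=zb$. Preservation of $\ell_k\overline{\ell_{k+1}}$ now reads

$$0=(zb-a)\overline{(a-b)}-z(b-a)\overline{(za-b)}=(z-1)(b\bar a-\bar ba).\tag{14}$$

Hence $b/a$ is real. After the step, $\ell_{k+1}=za-b\ne0$, so the following step belongs to gate $k$ or gate $k+1$.

The cycle cannot stay within one gate. Indeed, a moving neuron must at some time arrive at level 1. It then blocks the other neurons of its gate by P2. It cannot step again at once either, since its own input has not changed.

The cycle therefore visits all gates, and every $a_k$ is a power of $z$ at all times. In particular $b\ne0$, so $b/(za)$ is not real, and (14) prevents gate $k$ from stepping twice in succession. The following step belongs to gate $k+1$. By P1, it requires $\ell_k=z(b-a)=0$.

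Thus, after every step, it is the turn of the next gate of the clock ring. The steps follow the order and the levels of the schedule, starting from some time. By P2, all $K$ steps of a gate in one epoch are made by the same branch. When $H$ answers the first step of an epoch of $G$, the branch of $G$ is at level 1. By P3, the two branches agree on the wire $G\to H$. From some epoch on, the selected branches therefore form an infinite run.

The network is consequently stable if $x\in L$, and has a state from which no fixed point is reachable if $x\notin L$. ∎
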